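# Distributed Online Convex Optimization with Compressed Communication and Unknown Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed online convex optimization on a connected network of $N$ nodes and diameter $\Delta$, where every message is the output of an $\omega$-contractive compressor. Existing methods are tuned separately for convex and strongly convex losses, and their guarantees for exp-concave losses grow as $\sqrt T$. We give a single algorithm that is told nothing about curvature. With $\tau=(\Delta+\ln N)/\omega$, its expected regret against an adaptive adversary is $O(N\sqrt{\tau T})$ for convex losses, $O(N\tau\ln T)$ for strongly convex losses, and $O(Nd\tau\ln T)$ for exp-concave losses in dimension $d$. We assume a bounded domain, bounded gradients, full information feedback, a known horizon and a given breadth-first spanning tree. On every bounded-degree network, the three rates are simultaneously minimax optimal up to degree-dependent constants, for long horizons and curvature parameters below explicit thresholds.

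## 1 Introduction

In distributed online optimization, each node of a network observes its own stream of losses but is evaluated on the losses of all nodes. When decisions are high-dimensional, the messages between nodes have to be compressed. Tu et al. [1, Theorem 1] showed that their algorithm DC-DOGD retains regret $O(\sqrt T)$ for convex losses and $O(\ln T)$ for strongly convex losses under any contractive compressor. Later work [2, 3, 4] improved the dependence on $N$, $\omega$ and the spectral gap $\delta$. The best published bounds we know are those of Ascent-FTRL [4].

These results share two limitations. First, their logarithmic rates require the strong convexity modulus as an input. Second, they give no logarithmic rate for exp-concave losses, such as least squares or unregularized logistic regression on bounded data. For such losses, the recent algorithm of Qiu et al. [5] has regret of order $\ln^2T$, using exact communication and a known exp-concavity parameter.

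We remove both limitations. Our contributions are as follows.

- **One algorithm for three classes.** Under full information feedback, with a known horizon and a given spanning tree, Algorithm 1 attains all three bounds in Table 1 without knowing the class or its parameter (Theorem 1). To our knowledge, both this adaptivity and the logarithmic exp-concave bound are new under general contractive compression.
- **A smaller network factor.** We always have $\tau=O(\omega^{-1}\delta^{-1/2}\ln N)$. The convex and strongly convex bounds therefore also remove the factor $\ln(1/\delta)$ in [4].
- **Lower bounds.** Against adaptive adversaries, we prove lower bounds on every graph with $\Delta/\omega$ in place of $\tau$ (Theorem 2). On bounded-degree graphs they match Theorem 1 in the parameter range given in Section 3.

**Table 1.** Order of the regret divided by $N$. Here $\chi=\max\{\omega^{-2}\delta^{-4}\sqrt N,\ \omega^{-4}\delta^{-8}\}$, $\tau_1=\omega^{-1}\delta^{-2}\ln N$ and $\tau_2=\omega^{-1}\delta^{-1/2}\ln N\ln(1/\delta)$. The earlier methods use only gossip weights and gradients at played points; see Remark 2.

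| Method | Convex | Strongly convex | Exp-concave | Curvature is an input |
|---|---|---|---|---|
| DC-DOGD [1] | $\chi\sqrt T$ | $\chi\ln T$ | – | yes |
| [2, 3] | $\sqrt{\tau_1T}$ | $\tau_1\ln T$ | – | yes |
| Ascent-FTRL [4] | $\sqrt{\tau_2T}$ | $\tau_2\ln T$ | – | yes |
| D-ONS [5], uncompressed | – | – | $d\delta^{-1/2}\ln^2T$ | yes |
| Algorithm 1 | $\sqrt{\tau T}$ | $\tau\ln T$ | $d\tau\ln T$ | no |

**Related work.** For a single learner, logarithmic regret under exp-concavity is due to Hazan et al. [7]. MetaGrad [8] and Maler [9] adapt to unknown curvature through second-order regret bounds, and we use the same principle. Those methods combine many learning rates. We instead use Blackwell's approachability argument on the cone over the decision set, a lifting taken from Abernethy et al. [10]. Handling delay by interleaving several learners goes back to [11].

Our communication scheme uses repeated compression [12], stochastic rounding [13], transmission followed by confirmation [17], and tree synchronization [18]. Curvature-aware quantization was studied for offline problems in [14, 15]. Diameter-dependent regret under a bit budget appears in [16], for a different regret notion. Our lower bound builds on the delay argument of [6] and its random gossip version in [2].

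The main additions here are a pessimistic query rule that removes the consensus error from the analysis, and a shared metric that serves all three loss classes. This metric is learned from infrequent precise samples and used to quantize frequent coarse gradients.

## 2 Full Information Feedback

### 2.1 Problem formulation

In round $t=1,\dots,T$, each node $i\in\mathcal V$ chooses $x_i^t\in\mathcal K\subset\mathbb R^d$, and the function $f_i^t$ is revealed to it. Then all nodes simultaneously broadcast one compressed vector $Q(v)$ each to their neighbors. As in [1], the sender knows the output of $Q$. There is no other communication and no shared randomness in the algorithm.

The adversary may choose the losses using the entire past, including all random outcomes so far. The regret of node $j$ is

$$\mathrm R(j,T)=\sum_{t=1}^T\sum_{i=1}^N f_i^t(x_j^t)-\min_{u\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^N f_i^t(u).$$

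**Assumption 1.** The graph is undirected and connected, with $N\ge2$ nodes and diameter $\Delta$. A rooted breadth-first spanning tree is fixed. Each node knows its parent, its children and the sizes of their subtrees.

**Assumption 2.** For some $\omega\in(0,1]$, each call to the compressor satisfies $\mathbb E\|Q(v)-v\|^2\le(1-\omega)\|v\|^2$, conditionally on everything preceding that round's calls. Calls in the same round may be dependent.

**Assumption 3.** The set $\mathcal K$ is convex and compact, with diameter $D>0$.

**Assumption 4.** Each $f_i^t$ is convex and differentiable, with $\|\nabla f_i^t\|\le G$ on $\mathcal K$.

A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave. We write $\|v\|_H^2=v^\top Hv$ and $\tau=(\Delta+\ln N)/\omega$. The letter $C$ denotes absolute constants.

### 2.2 Algorithm design

Translate and rescale so that $0\in\mathcal K$ and $D=G=1$. With the absolute constant $C_0\ge1$ from Lemma 2, set

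$$L=\lceil C_0\tau\rceil,\qquad M=\lceil T/L\rceil,\qquad B=\lceil\log_2(2M)\rceil.$$

All random choices below use fresh private coins, drawn when first needed.

**Packets.** A packet consists of $O(d)$ bits and one integer power of two. Rounds are grouped into frames of length $O(1/\omega)$. By Lemma 1, one frame delivers a packet exactly with probability at least $1/2$, and failures are recognized. Each transmission is repeated until it succeeds.

The network produces a common sequence of packets $\pi_1,\pi_2,\dots$. The *counter* of a node is the number of these packets it knows.

A node $i$ with counter $k-1$ waits for the $k$-th reports of all its children and forms its own $k$-th report. It then *selects* its own report with probability $1/n_i$, or that of child $j$ with probability $n_j/n_i$, where $n_i$ is the size of the subtree of $i$. It sends the selection to its parent. The root's selection is $\pi_k$, which is then passed down the tree.

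One bit marks the direction of travel, and a node never has two pending transmissions. The selection that reaches the root originates at a uniformly random node. Since $\pi_k$ requires a report from every node,

$$\text{when the root has counter }k,\text{ every counter lies in }\{k-1,k\}.\tag{1}$$

**Pessimistic queries.** The packets determine points $z_1,z_2,\ldots\in\mathcal K$, where $z_k$ depends only on $\pi_{k-5},\pi_{k-10},\dots$. A node $i$ with counter $c$ plays $z_{c+4}$. By (1), every node is playing one of $z_{c+3},z_{c+4},z_{c+5}$, and node $i$ knows all three. It finds the worst of them for its own loss:

$$k(i,t)\in\arg\max_{k\in\{c+3,c+4,c+5\}}f_i^t(z_k),\qquad g_{it}=\nabla f_i^t(z_{k(i,t)}).\tag{2}$$

Let $J_k=\{(i,t):k(i,t)=k\}$. Let $e_{i,k}$ be the last round in which node $i$ has counter at most $k-3$, or $0$ if there is none. Node $i$ adds nothing to $J_k$ after this round.

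**The learners.** Each residue class of $k$ modulo 5 is handled by a separate learner, which every node simulates. We describe one of them. Renumber its indices as $n=1,2,\dots$, and write $w_n$, $J_n$ and $e_{i,n}$ for the corresponding objects. *Stage* $s$ consists of the indices $(s-1)B<n\le sB$.

For $u,w\in\mathcal K$, define

$$\tilde u=(u,1),\qquad W(w)=[-I_d,\ w],\qquad \mathcal C=\{\eta\tilde u:\eta\ge0,\ u\in\mathcal K\}.$$

For $(i,t)\in J_n$, put $r_{it}=W(w_n)^\top g_{it}$. Then

$$\langle r_{it},\tilde u\rangle=\langle g_{it},w_n-u\rangle,\qquad\|W(w)\|^2\le2,\qquad\|\tilde u\|^2\le2.\tag{3}$$

The learner keeps two matrices of order $d+1$, initialized by $A_1=A_2=S_1=S_2=2B\,I$. In stage $s$ it uses the metric

$$H_s=\Big(\frac IM+\frac{A_s^{-1}}B+\frac{S_s^{-1}}{dB}\Big)^{-1}.\tag{4}$$

Its $n$-th packet supplies a vector $\hat h_n$. With $Z_n=\hat h_1+\dots+\hat h_n$ and $Z_0=0$, the point $w_n$ is defined by

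$$v_n=\arg\max_{v\in\mathcal C}\Big\{\langle Z_{n-1},v\rangle-\tfrac12\|v\|_{H_s}^2\Big\},\qquad v_n=\eta_n\tilde w_n.\tag{5}$$

If $v_n=0$, take $w_n=0$. A report has two parts, which are selected independently on their way up the tree.

**Gradient part.** Node $i$ computes

$$h_{i,n}=\frac1L\sum_{t:(i,t)\in J_n}r_{it},\qquad y=H_s^{-1/2}h_{i,n}.$$

Let $\sigma$ be the least power of two that is at least $\max\{\|y\|,1/n\}$. The node rounds each coordinate of $y$, randomly and without bias, to an adjacent multiple of $\sigma/\sqrt{d+1}$. It reports the result $\hat y$. The selection choices for this part are drawn anew for each $n$. The selected report defines $\hat h_n=H_s^{1/2}\hat y$.

**Curvature part.** This part is empty in stage 1. When forming its first report of stage $s+1$, node $i$ draws $n$ uniformly from stage $s$, and $t$ uniformly from $\{e_{i,n}-L+1,\dots,e_{i,n}\}$.

If $(i,t)\notin J_n$, its sample is empty. Otherwise the sample consists of the position of $n$ in its stage and the vector $g_{it}^\circ$, obtained by rounding the coordinates of $g_{it}$ toward zero to multiples of $(Md)^{-1/2}$. Thus

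$$\|g_{it}^\circ\|\le1,\qquad\|g_{it}-g_{it}^\circ\|^2\le1/M.\tag{6}$$

The sample is split into $B$ pieces, one for each report of stage $s+1$. The selection choices for this part are drawn at the first report and kept throughout the stage, so one complete sample arrives. We call it the *sample of stage $s$*. With $r_{it}^\circ=W(w_n)^\top g_{it}^\circ$, the update is

$$A_{s+2}=A_{s+1}+B\,W(w_n)^\top W(w_n),\qquad S_{s+2}=S_{s+1}+B\,r_{it}^\circ r_{it}^{\circ\top}.\tag{7}$$

Both increments are zero for an empty sample.

Both parts fit in a packet. Indeed, a vector in $\mathbb Z^p$ of $\ell_1$-norm at most $xp$ can be described with $O(p\log(2+x))$ bits. In grid units, $\hat y$ has $\ell_1$-norm at most $2(d+1)$, and $g_{it}^\circ$ has $\ell_1$-norm at most $d\sqrt M$. They therefore take $O(d)$ and $O(dB)$ bits, respectively.

> **Algorithm 1** (node $i$). In each round $t$:
> 1. Play $z_{c+4}$, where $c$ is the current counter.
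> 2. Observe $f_i^t$, and record $k(i,t)$ and $g_{it}$ from (2).
> 3. Perform one round of the pending transmission. If there is none, broadcast $Q(0)$.
> 4. At the end of a frame, process any new packet by (4), (5) and (7), and queue it for the children. Once the children's next reports have all arrived, form and select the next report.

### 2.3 Regret bounds

**Theorem 1.** *Suppose Assumptions 1–4 hold and $T\ge\tau$. Algorithm 1 uses $\mathcal K,G,T,\omega,N,\Delta$ and the tree, but no curvature information. Against any adaptive adversary it satisfies the following bounds.*

*(i) (Convex case)*
$$\mathbb E\max_j\mathrm R(j,T)\le C\,NGD\sqrt{\tau T}.$$

*(ii) (Strongly convex case) If all $f_i^t$ are $\mu$-strongly convex, then*
$$\mathbb E\max_j\mathrm R(j,T)\le C\,N\tau\,\frac{G^2}\mu\ln\Big(1+\frac T\tau\Big).$$

*(iii) (Exp-concave case) If all $f_i^t$ are $\alpha$-exp-concave, then*
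$$\mathbb E\max_j\mathrm R(j,T)\le C\,N\tau\,d\Big(\frac1\alpha+GD\Big)\ln\Big(1+\frac T\tau\Big).$$

**Remark 1.** Bounds (i) and (ii) do not depend on $d$. By Fact 5, $\tau=O(\omega^{-1}\delta^{-1/2}\ln N)$ for every gossip matrix on the graph. On a cycle, $\tau=\Theta(N/\omega)$, whereas the corresponding factor in [4] is at least of order $N\ln^2N/\omega$.

**Remark 2.** Algorithm 1 uses more of the revealed loss than the methods in [1–5]. It needs three function values and one gradient, possibly at a point the node did not play. It also stores matrices of order $d+1$ and $O(LB)$ gradients, and solves (5) exactly. We make no claim of computational savings.

**Remark 3.** Assumption 2 alone would allow long messages to be hidden in the magnitude of a vector. We do not exploit this. The scale $\sigma$ takes $O(\log T)$ values, so a packet carries $O(d+\log\log T)$ bits in total.

## 3 Lower Bounds

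The random gossip compressor returns $Q(v)=v$ with probability $\omega$ and $Q(v)=0$ otherwise, with fresh coins in each round. It satisfies Assumption 2 whether the nodes have a common coin or independent coins. Put $\tau_0=\Delta/\omega$.

**Theorem 2.** *Take any connected graph with $N\ge2$, any $\omega\in(0,1]$ and $T\ge\tau_0$. Let $\mathcal K$ be a Euclidean ball of diameter $D$, and let $Q$ be random gossip. Consider either*

- *$\alpha$-exp-concave losses with $0<\alpha\le1/(2GD)$, and set $\Lambda=d/\alpha$; or*
- *$\mu$-strongly convex losses with $0<\mu\le G/(2D)$, and set $\Lambda=G^2/\mu$.*

*For every algorithm, there are a node $j$ and an adaptive adversary, using losses of that class that satisfy Assumption 4, such that*

$$\mathbb E\,\mathrm R(j,T)\ge c\,N\tau_0\Lambda\ln\Big(1+\frac{G^2D^2T}{\Lambda^2\tau_0}\Big).\tag{8}$$

*For convex losses, the lower bound is $cNGD\sqrt{\tau_0T}$. The constant $c>0$ is absolute for a common coin. For independent coins it depends only on the maximum degree.*

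**Remark 4.** If $T/\tau_0\ge(\Lambda/(GD))^4$, the logarithm in (8) is at least $\frac12\ln(1+T/\tau_0)$. In this range, Theorem 1 is optimal on every graph up to a factor $O(1+\ln N/\Delta)$. On bounded-degree graphs $\ln N=O(\Delta)$, so even an algorithm that knows the curvature can improve the worst-case regret by at most a constant factor.

## 4 Conclusions

With full information feedback, a known horizon and a spanning tree, one algorithm adapts to convex, strongly convex and exp-concave losses under any contractive compressor. Its rates are minimax optimal on bounded-degree networks in the range of Remark 4. We have not determined whether the term $\ln N$ can be removed on other networks, or what is achievable using only gradients at played points. Our lower bounds make no claim about oblivious adversaries.

## A Basic Inequalities

**Fact 1** ([7, Lemma 3]). *Under Assumptions 3 and 4, if $f$ is $\alpha$-exp-concave and $\nu=\frac12\min\{\alpha,1/(4GD)\}$, then for $w,u\in\mathcal K$,*

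$$f(w)-f(u)\le\langle\nabla f(w),w-u\rangle-\tfrac\nu2\langle\nabla f(w),w-u\rangle^2.$$

**Fact 2** (Good codes, e.g. [19]). *There are absolute constants $c_1\in\mathbb N$ and $\varepsilon>0$ such that strings of $m$ bits can be encoded by $c_1m$ signs and recovered after any $\varepsilon m$ or fewer sign errors.*

**Fact 3.** *Let $X_s$ be a finite adapted sequence of symmetric $p\times p$ matrices with $0\preceq X_s\preceq I$. Let $\bar X_s$ be the conditional expectation of $X_s$ given the preceding $\sigma$-field. Then*

$$\mathbb E\operatorname{tr}\exp\Big(\sum_s(X_s-2\bar X_s)\Big)\le p.$$

This follows by iterating $\mathbb E\operatorname{tr}e^{Y+X}\le\operatorname{tr}e^{Y+\log\mathbb Ee^X}$, valid for fixed symmetric $Y$ [20, Corollary 3.3], and using $\log\mathbb Ee^X\preceq(e-1)\mathbb EX$.

**Fact 4** (van Trees inequality [21]). *Let $\theta$ have density $\rho^{-1}\cos^2(\pi\theta/(2\rho))$ on $[-\rho,\rho]$. Suppose we observe $b$ conditionally i.i.d. samples from a smooth, strictly positive family on a finite set, with Fisher information at most $\mathcal I$. Then every estimator of $\theta$ has mean squared error at least $(b\mathcal I+\pi^2/\rho^2)^{-1}$.*

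**Fact 5** (cf. [22]). *If a symmetric doubly stochastic matrix $P$ supported on the graph satisfies $\|P-\mathbf 1\mathbf 1^\top/N\|\le1-\delta$, then $\Delta=O(\delta^{-1/2}\ln N)$.*

Indeed, a rescaled Chebyshev polynomial $p$ of degree $m$ satisfies $\|p(P)-\mathbf 1\mathbf 1^\top/N\|\le2(1+\sqrt{2\delta})^{-m}$. Once this is below $1/N$, all entries of $p(P)$ are positive, which forces $\Delta\le m$.

## B Proofs of Section 2

We keep the normalization $0\in\mathcal K$ and $D=G=1$. For the analysis, let the protocol continue after round $T$ without adding pairs to any $J_k$. The first two lemmas concern communication.

**Lemma 1.** *Under Assumption 2, a node can attempt to broadcast a packet in a frame of $O(1/\omega)$ rounds so that:*

*(i) an accepted packet is almost surely correct;*

*(ii) the sender and all its neighbors know whether it was accepted;*

*(iii) conditionally on the past, it is accepted with probability at least $1/2$.*

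*Proof.* Pad the bits to a fixed length $m$ that is a constant multiple of $d$, and encode them by Fact 2. The codeword forms a constant number of vectors in $\{\pm1\}^d$. Represent the scale by one more vector $\sigma\mathbf e_1$.

For each such vector $v$, start from $\hat v=0$. For $q$ rounds, broadcast $Q(v-\hat v)$ and add it to $\hat v$. By Assumption 2,

$$\mathbb E\|v-\hat v\|^2\le e^{-\omega q}\|v\|^2.$$

The receivers take signs and decode. Each wrong sign contributes at least 1 to the squared error. They recover $\sigma$ as the power of two nearest to the first coordinate of its estimate, which is correct if the error is below $\sigma/4$. By Markov's inequality, decoding fails with probability at most $e^{-\omega q}(c_1/\varepsilon+16)$. This is at most $1/4$ for some $q=O(1/\omega)$.

The sender has seen every output, so it knows whether decoding succeeded. For $\lceil2/\omega\rceil$ further rounds it broadcasts $Q(\mathbf e_1)$ if so, and $Q(0)$ otherwise. The packet is accepted exactly when one of these outputs is nonzero.

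Assumption 2 gives $Q(0)=0$ almost surely and $\Pr(Q(\mathbf e_1)=0\mid\text{past})\le1-\omega$. Hence (i) and (ii) hold, and acceptance has probability at least $\frac34(1-e^{-2})>\frac12$. □

Let $\mathcal F_t$ be the history through the revelation of the losses of round $t$. Define $R_t\ge0$ so that the fourth packet formed after this moment is formed at the end of round $t+R_t$.

**Lemma 2.** *For a sufficiently large absolute constant $C_0$, we have $\mathbb E[R_t^2\mid\mathcal F_t]\le L^2/4$. Moreover, $0\le e_{i,k}-t\le R_t$ whenever $(i,t)\in J_k$.*

*Proof.* Condition on the history at a frame boundary, and let $X$ be the number of frames until the root forms its next packet. To each leaf associate the at most $2\Delta$ transmissions on the route from the root to that leaf and back. Let $X_{\rm leaf}$ be the number of frames still to be spent attempting them.

Tracing backward from the root through the last-arriving children gives a route with no waiting. Hence $X\le\max_{\rm leaf}X_{\rm leaf}$.

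The transmissions on a fixed route occur one after another. By Lemma 1, each duration is conditionally dominated by a geometric variable $Y$ of parameter $1/2$, and $\mathbb E(3/2)^Y=3$. Therefore

$$\mathbb E(3/2)^X\le N\,3^{2\Delta},\qquad\text{so}\qquad(\mathbb EX^2)^{1/2}\le C(\Delta+\ln N).$$

The time $R_t$ is at most one frame plus four such waiting times. Minkowski's inequality gives the first claim.

For the second, let $c$ be the counter of node $i$ in round $t$. Then $c\le k-3\le c+2$, so $t\le e_{i,k}$. After round $t+R_t$, the root has counter at least $c+4$. By (1), node $i$ then has counter at least $c+3$. □

Now fix one learner. All its pairs lie in a deterministic finite number $\bar s$ of stages, since $k(i,t)\le T+5$. Sums below run over these stages, and $\sum_{(i,t)}$ runs over this learner's pairs. Write $A,S,H$ for the matrices of stage $\bar s+2$, and $H_{(n)}$ for the metric at index $n$. By (4) and (7), the metrics are nondecreasing, and

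$$H\preceq M\,I,\qquad H\preceq B\,A,\qquad H\preceq dB\,S.\tag{9}$$

If index $n$ corresponds to packet $\pi_k$, let $\mathcal G_n$ be the history up to the moment when the root's counter becomes $k-1$. By (1), all counters are then at least $k-2$. Thus $J_n$, its gradients and all $e_{i,n}$ are $\mathcal G_n$-measurable, as are $v_n$ and $H_{(n)}$. The new coins for report $n$ have not yet been drawn.

This has two consequences. First, since $\|\hat y\|\le2\sigma\le4\max\{\|y\|,1/n\}$,

$$\begin{aligned}\mathbb E[\hat h_n\mid\mathcal G_n]&=\bar h_n:=\frac1N\sum_ih_{i,n},\\ \mathbb E\big[\|\hat h_n\|^2_{H_{(n)}^{-1}}\mid\mathcal G_n\big]&\le\frac{16}N\sum_i\|h_{i,n}\|^2_{H_{(n)}^{-1}}+\frac{16}{n^2}.\end{aligned}\tag{10}$$

Second, call $(i,t)\in J_n$ *recent* if $e_{i,n}-t<L$. Only recent pairs can be sampled, and for each recent pair of stage $s$,

$$\Pr\big((i,t)\text{ is the sample of stage }s\mid\mathcal G_{sB+1}\big)=\frac1{NBL}.\tag{11}$$

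The next lemma shows that the sampled metric controls all transmitted gradients.

**Lemma 3.** $\displaystyle\mathbb E\sum_n\|\hat h_n\|^2_{H_{(n)}^{-1}}\le C$.

*Proof.* For $(i,t)\in J_n$, put $\ell_{it}=\|r_{it}\|_{H_{(n)}^{-1}}$. Put $\ell_{it}=0$ for pairs of other learners. Node $i$ knows $H_{(n)}$ whenever it knows $w_n$, so $\ell_{it}$ is $\mathcal F_t$-measurable. Define

$$\Theta=\frac1{NL}\,\mathbb E\sum_{(i,t)}\ell_{it}^2.$$

*Step 1: random waiting times.* We have $\sum_{q\ge0}(1+q/L)^{-2}\le2L$. Apply the triangle inequality and then Cauchy–Schwarz with weights $(1+(e_{i,n}-t)/L)^2$. By Lemma 2,

$$\|h_{i,n}\|^2_{H_{(n)}^{-1}}\le\frac2L\sum_{t:(i,t)\in J_n}\ell_{it}^2\,(1+R_t/L)^2.$$

Since $\mathbb E[(1+R_t/L)^2\mid\mathcal F_t]\le9/4$, (10) yields

$$\mathbb E\sum_n\|\hat h_n\|^2_{H_{(n)}^{-1}}\le72\,\Theta+32.\tag{12}$$

*Step 2: passing to samples.* Lemma 2 gives $\Pr(R_t<L\mid\mathcal F_t)\ge3/4$, and $R_t<L$ implies that the pair is recent. Let $r_s,r_s^\circ$ be the vectors of the sample of stage $s$, both zero if it is empty. By (11) and (4),

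$$\frac34\Theta\le\mathbb E\sum_s\Big(\frac BM\|r_s\|^2+\|r_s\|^2_{A_s^{-1}}+\frac1d\|r_s\|^2_{S_s^{-1}}\Big).\tag{13}$$

Let $m$ be the number of nonempty samples. By (11), $\mathbb Em\le M/B$. Hence $\mathbb E\ln(1+m)\le B$, and the first term of (13) contributes at most 2.

Each increment in (7) is at most $2B\,I$, so

$$A_{s+1}\preceq2A_s,\qquad S_{s+1}\preceq2S_s.\tag{14}$$

*Step 3: the matrix $A$.* The quadratic form of $A_{s+1}$ at $(x,\eta)\in\mathbb R^d\times\mathbb R$ has the form

$$a\|x-\eta\bar w\|^2+b\eta^2,$$

where $a,b\ge2B$ and $\bar w\in\mathcal K$ is a weighted mean of $0$ and earlier sampled points. For a sample with point $w$ and gradient $g$, this gives

$$\|r_s\|^2_{A_{s+1}^{-1}}=\frac{\|g\|^2}a+\frac{\langle g,w-\bar w\rangle^2}b\le\frac1a+\frac{\|w-\bar w\|^2}b.$$

The update adds $B\|x-\eta w\|^2$ to the form. Completing the square gives the new coefficients

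$$a^+=a+B,\qquad b^+=b+\frac{aB}{a+B}\|w-\bar w\|^2.$$

Both increments are at most $B$. Using $x\le2\ln(1+x)$ on $[0,1]$,

$$B\|r_s\|^2_{A_{s+1}^{-1}}\le\frac{a^+-a}a+2\,\frac{b^+-b}b\le2\ln\frac{a^+}a+4\ln\frac{b^+}b.$$

The sum over $s$ is at most $6\ln(1+m)$. By (14), the second term of (13) contributes at most 12.

*Step 4: the matrix $S$.* Since $B\|r_s^\circ\|^2_{S_{s+1}^{-1}}\le1$, the matrix determinant lemma gives

$$\sum_sB\|r_s^\circ\|^2_{S_{s+1}^{-1}}\le2\ln\frac{\det S}{\det(2B\,I)}\le2(d+1)\ln(1+m).$$

By (3), (6) and (14), each nonempty sample satisfies

$$\|r_s\|^2_{S_s^{-1}}\le4\|r_s^\circ\|^2_{S_{s+1}^{-1}}+\frac2{BM}.$$

So the third term of (13) contributes at most $(8(d+1)+2)/d\le18$.

Altogether $\Theta\le43$, and (12) completes the proof. □

We next bound the linearized regret against all comparators at once.

**Lemma 4.** *There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le C$ such that, for all $u\in\mathcal K$,*

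$$\frac1{NL}\sum_n\sum_{(i,t)\in J_n}\langle g_{it},w_n-u\rangle\le\xi\,\|\tilde u\|_H.$$

*Proof.* Let $\Phi_0=0$ and

$$\Phi_n=\max_{v\in\mathcal C}\Big\{\langle Z_n,v\rangle-\tfrac12\|v\|^2_{H_{(n)}}\Big\}\ge0.$$

The cone $\mathcal C$ is closed and convex. Optimality in (5) and monotonicity of the metrics give, for every $v\in\mathcal C$,

$$\langle Z_{n-1},v\rangle-\tfrac12\|v\|^2_{H_{(n)}}\le\Phi_{n-1}-\tfrac12\|v-v_n\|^2_{H_{(n)}}.$$

Adding $\langle\hat h_n,v\rangle$ and maximizing,

$$\Phi_n\le\Phi_{n-1}+\langle\hat h_n,v_n\rangle+\tfrac12\|\hat h_n\|^2_{H_{(n)}^{-1}}.$$

By (3) and (5), $\langle r_{it},v_n\rangle=0$ for all $(i,t)\in J_n$. The middle term therefore has mean zero by (10). At the last index $\bar n=\bar sB$, Lemma 3 gives $\mathbb E\Phi_{\bar n}\le C$. Restricting the maximum to the ray through $\tilde u$ gives

$$\langle Z_{\bar n},\tilde u\rangle\le\sqrt{2\Phi_{\bar n}}\,\|\tilde u\|_H.$$

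Now let $Y_n=\sum_{q\le n}(\bar h_q-\hat h_q)$. By (10) and monotonicity,

$$\mathbb E\|Y_n\|^2_{H_{(n)}^{-1}}\le\mathbb E\|Y_{n-1}\|^2_{H_{(n-1)}^{-1}}+\mathbb E\|\hat h_n\|^2_{H_{(n)}^{-1}}.$$

Hence $\mathbb E\|Y_{\bar n}\|^2_{H^{-1}}\le C$. The left side of the lemma equals $\langle Z_{\bar n}+Y_{\bar n},\tilde u\rangle$, so we may take $\xi=\sqrt{2\Phi_{\bar n}}+\|Y_{\bar n}\|_{H^{-1}}$. □

It remains to compare the sampled matrices with the quantities that curvature controls. Define

$$V_1(u)=\frac1{NL}\sum_n|J_n|\,\|w_n-u\|^2,\qquad V_2(u)=\frac1{NL}\sum_n\sum_{(i,t)\in J_n}\langle g_{it},w_n-u\rangle^2.$$

**Lemma 5.** *There are random variables $\zeta_1,\zeta_2\ge0$ with $\mathbb E\zeta_1\le2$ and $\mathbb E\zeta_2\le d+1$ such that, for all $u\in\mathcal K$,*

$$\|\tilde u\|_A^2\le2V_1(u)+4B(1+\zeta_1),\qquad\|\tilde u\|_S^2\le4V_2(u)+4B(2+\zeta_2).$$

*Proof.* The sample of stage $s$ is $\mathcal G_{(s+1)B+1}$-measurable, and (11) gives its law conditionally on $\mathcal G_{sB+1}$. We apply Fact 3 along this filtration.

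For $S$, take $X_s=\frac12r_s^\circ r_s^{\circ\top}$. Let $\zeta_2$ be the positive part of the largest eigenvalue of $\sum_s(X_s-2\bar X_s)$. Since $\max\{x,0\}\le e^x$, Fact 3 gives $\mathbb E\zeta_2\le d+1$. By (11) and $\|\tilde u\|^2\le2$,

$$\|\tilde u\|_S^2\le4B+\frac2{NL}\sum_{(i,t)}\langle r_{it}^\circ,\tilde u\rangle^2+4B\zeta_2.$$

By (6), $\langle r_{it}^\circ,\tilde u\rangle^2\le2\langle r_{it},\tilde u\rangle^2+2/M$. There are at most $NLM$ pairs, so the middle term is at most $4V_2(u)+4$. This proves the second bound.

For $A$, we avoid a dimension factor by using anticommuting matrices. For $1\le p\le d$, let

$$\Gamma_p=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(p-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-p)},\qquad\Gamma(x)=\sum_px_p\Gamma_p.$$

The $\Gamma_p$ are symmetric, anticommute and square to $I$. Thus $\Gamma(x)^2=\|x\|^2I$.

Put $U(w)=[-I,\ \Gamma(w)]$. Take $X_s=\frac12U(w)^\top U(w)$ at the sampled point $w$, or $X_s=0$ for an empty sample. These matrices have order $2^{d+1}$ and satisfy $0\preceq X_s\preceq I$. For some scalars $a,b$ and some $y\in\mathbb R^d$,

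$$\sum_s(X_s-2\bar X_s)=\begin{pmatrix}aI&\Gamma(y)\\\Gamma(y)&bI\end{pmatrix}.$$

The eigenvalues of $\Gamma(y)$ are $\pm\|y\|$. Diagonalizing it splits this matrix into $2^d$ blocks of order two with identical spectra. Its largest eigenvalue $\lambda$ therefore has multiplicity at least $2^d$, and Fact 3 gives $\mathbb Ee^\lambda\le2$. Set $\zeta_1=\max\{\lambda,0\}$.

Fix a unit vector $e\in\mathbb R^{2^d}$ and let $y_u=(\Gamma(u)e,e)$. Then $\|y_u\|^2\le2$ and $\|U(w)y_u\|=\|w-u\|$. Evaluating the quadratic form at $y_u$ and using (11),

$$B\sum_{\text{sampled }w}\|w-u\|^2\le2V_1(u)+4B\zeta_1.$$

Adding the initial term $2B\|\tilde u\|^2\le4B$ proves the first bound. □

### Proof of Theorem 1

By (1) and (2), $f_i^t(x_j^t)\le f_i^t(z_{k(i,t)})$ for all $i,j,t$. Hence $\max_j\mathrm R(j,T)$ is at most $NL$ times the sum, over the five learners, of

$$\mathcal R=\max_{u\in\mathcal K}\frac1{NL}\sum_n\sum_{(i,t)\in J_n}\big(f_i^t(w_n)-f_i^t(u)\big).$$

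We bound $\mathcal R$ using Lemmas 4 and 5 together with (9).

(i) By convexity, $\mathcal R\le\xi\sqrt{2M}$. Thus $\mathbb E\mathcal R\le C\sqrt M$.

(ii) By strong convexity,

$$\mathcal R\le\sup_{V\ge0}\Big\{\xi\sqrt{2BV+4B^2(1+\zeta_1)}-\frac\mu2V\Big\}\le\frac{B\xi^2}\mu+2B\xi\sqrt{1+\zeta_1}.$$

Strong monotonicity of the gradient, applied to two points at distance 1, gives $\mu\le2$. By Cauchy–Schwarz, $\mathbb E\mathcal R\le CB/\mu$.

(iii) By Fact 1,

$$\mathcal R\le\sup_{V\ge0}\Big\{\xi\sqrt{4dBV+4dB^2(2+\zeta_2)}-\frac\nu2V\Big\}\le\frac{2dB\xi^2}\nu+2B\xi\sqrt{d(2+\zeta_2)}.$$

Therefore $\mathbb E\mathcal R\le CdB(1+1/\alpha)$.

Since $T\ge\tau$, we have $L\le C\tau$, $L\sqrt M\le C\sqrt{\tau T}$ and $B\le C\ln(1+T/\tau)$. Undoing the normalization multiplies the regret by $GD$, and replaces $\mu$ by $\mu D/G$ and $\alpha$ by $\alpha GD$. This gives the three bounds. □

## C Proofs of Section 3

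### Proof of Theorem 2

Center $\mathcal K$ at the origin and let $h=\lceil\Delta/2\rceil$. Take two nodes at distance $\Delta$. Every node is at distance at least $h$ from one of them. So one of the two, say $j$, is at distance at least $h$ from all nodes of a set $\mathcal V'$ with $|\mathcal V'|\ge N/2$.

*Blocks.* Divide time into consecutive blocks. A block ends as soon as, along some path from $\mathcal V'$ to $j$, the successive senders have had successful coins in strictly increasing rounds of that block. The block lengths are i.i.d. functions of the coins, and the adversary can recognize the end of a block from the past. Information revealed only to $\mathcal V'$ during a block cannot affect the decisions of $j$ in that block.

Let $\kappa$ be the maximum degree for independent coins, and let $\kappa=1$ for a common coin. A union bound over the last $h$ transmissions gives

$$\Pr(\text{block length}\le n)\le\kappa^h\binom nh\omega^h\le\Big(\frac{e\kappa n\omega}h\Big)^h.$$

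Set $\ell_0=\max\{1,h/(2e\kappa\omega)\}$, so that $\tau_0/(4e\kappa)\le\ell_0\le\tau_0$. Each block has length at least $\ell_0$ with probability at least $1/2$.

Let $b_t$ be the number of blocks completed before round $t$. At most $t/\ell_0$ of them have length at least $\ell_0$. Hence

$$\mathbb Eb_t\le2(t/\ell_0+1).\tag{15}$$

*Exp-concave case.* Draw $\theta\in\mathcal K$ with independent coordinates from the prior of Fact 4, with $\rho=D/(2\sqrt d)$. Put $Y_0=1/(2\alpha G)\ge D$.

For each block, draw a fresh label $(p,Y)$, where $p$ is uniform on $\{1,\dots,d\}$ and $Y\in\{\pm Y_0\}$ has mean $\theta_p$. Throughout the block, nodes in $\mathcal V'$ receive

$$\varphi(x)=\frac{\alpha G^2}2(x_p-Y)^2,$$

and the other nodes receive zero. On $\mathcal K$ we have $\|\nabla\varphi\|\le3G/4$ and $\nabla^2\varphi\succeq\alpha\nabla\varphi\nabla\varphi^\top$, so these losses are admissible.

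Condition on all the compressor's coins. Then $x_j^t$ depends only on the first $b_t$ labels and the algorithm's randomness. Its expected regret against $\theta$ in round $t$ is

$$|\mathcal V'|\,\frac{\alpha G^2}{2d}\,\mathbb E\|x_j^t-\theta\|^2.$$

One label carries Fisher information $1/(d(Y_0^2-\theta_p^2))\le8\alpha^2G^2/d$ about the coordinate $\theta_p$. Apply Fact 4 to each coordinate, conditionally on the others. With $q=\Lambda^2/(G^2D^2)\ge4$, the expected regret in round $t$ is at least

$$\frac{N\alpha G^2/4}{8\alpha^2G^2b_t/d+40d/D^2}=\frac{N\Lambda}{32(b_t+5q)}.$$

Average over the coins using Jensen's inequality and (15), and sum over $t$:

$$\mathbb E\,\mathrm R(j,T)\ge\frac{N\Lambda}{64}\sum_{t=1}^T\frac1{t/\ell_0+3q}\ge\frac{N\Lambda\ell_0}{64}\ln\Big(1+\frac T{4q\ell_0}\Big).$$

The bounds on $\ell_0$ and the inequality $\ln(1+x/4)\ge\frac14\ln(1+x)$ give (8).

*Strongly convex case.* Use the one-dimensional version of the prior and labels, with $\alpha=\mu/G^2$. Nodes in $\mathcal V'$ receive $\frac\mu2\|x-Y\mathbf e_1\|^2$, and the others receive $\frac\mu2\|x\|^2$. All gradients have norm at most $G$.

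Put $\beta=|\mathcal V'|/N\ge1/2$. Against the comparator $\beta\theta\mathbf e_1$, the expected regret in round $t$ is

$$\frac{N\mu}2\,\mathbb E\|x_j^t-\beta\theta\mathbf e_1\|^2\ge\frac{N\mu}8\,\mathbb E\big((x_j^t)_1/\beta-\theta\big)^2.$$

The previous calculation applies with $d=1$ and loses a factor of 2. This gives (8) with $\Lambda=G^2/\mu$.

*Convex case.* Apply the strongly convex bound with $\mu=\frac G{2D}\sqrt{\tau_0/T}$. □

## References

[1] Z. Tu, X. Wang, Y. Hong, L. Wang, D. Yuan, and G. Shi. Distributed online convex optimization with compressed communication. *NeurIPS*, 2022.

[2] S. Yang, W. Yang, W. Jiang, and L. Zhang. Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds. arXiv:2601.04907, 2026.

[3] H. Zhou, X. Wang, C. Yao, M. Song, and Y. Wan. Revisiting decentralized online convex optimization with compressed communication. arXiv:2607.01665, 2026.

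[4] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.

[5] H. Qiu, M. Zhang, and Y. Wan. Decentralized online exp-concave optimization. arXiv:2610.25017, 2026.

[6] Y. Wan et al. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173, 2024.

[7] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[8] T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

[9] G. Wang, S. Lu, and L. Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. *UAI*, 2019.

[10] J. Abernethy, P. L. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

[11] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7), 2002.

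[12] X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

[13] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

[14] B. Wang, M. Safaryan, and P. Richtárik. Theoretically better and numerically faster distributed optimization with smoothness-aware quantization techniques. arXiv:2106.03524, 2021.

[15] F. Alimisis, P. Davies, and D. Alistarh. Communication-efficient distributed optimization with quantized preconditioners. arXiv:2102.07214, 2021.

[16] D. van der Hoeven, H. Hadiji, and T. van Erven. Distributed online learning for joint regret with communication constraints. arXiv:2102.07521, 2021.

[17] H. Yamamoto and K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Transactions on Information Theory*, 25(6), 1979.

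[18] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4), 1985.

[19] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42(6), 1996.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[21] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[22] F. R. K. Chung, V. Faber, and T. A. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM Journal on Discrete Mathematics*, 7(3), 1994.
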